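# Tightening knapsack sets for all objectives with $N\cdot\mathrm{poly}(\log(Nb)/\epsilon)$ constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a minimum or maximum 0/1 knapsack set with $N$ items, positive integral weights and right-hand side $b$ has a linear programming relaxation of size $N(\log(Nb)/\epsilon)^{O(1)}$ whose gap is at most $1+\epsilon$ for every nonnegative objective. The relaxation does not depend on the objective. Its size is nearly linear in $N$ when $\log b$ and $1/\epsilon$ are polylogarithmic in $N$.

## 1 Introduction

A knapsack constraint usually occurs as one row of a larger integer program. A reformulation of that row should therefore be strong for all objectives, and not much larger than the row itself. This paper shows that both requirements can be met, up to a factor polynomial in the inverse accuracy and in the number of digits of the data.

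By a *relaxation* of a set of 0/1 vectors we mean a polytope $Q\subseteq[0,1]^N$ that contains the set and is given as the projection of a linear system. Its *size* is the total number of variables, constraints and nonzero coefficients of the system. Throughout, $N\ge2$, logarithms are binary, and the constants in $O(\cdot)$ are absolute.

### 1.0.1 Minimum knapsack

Our main subject, treated in Section 3, is the problem

$$\mathcal{KMIN}:\qquad v^Z=\min\Big\{c^Tx\ :\ \sum_{i=1}^N w_ix_i\ge b,\ \ x\in\{0,1\}^N\Big\},$$

where $c\ge0$, and $b$ and the $w_i$ are integers with $1\le w_i\le b\le\sum_i w_i$.

Bienstock and McClosky [6, Theorem 1.1] give a relaxation with gap $1+\epsilon$ and $(1/\epsilon)^{O(1/\epsilon^2)}N^2$ variables and constraints. Their disjunction is built from $c$, and the guarantee concerns that one objective.

Less is known about relaxations that are independent of $c$. The knapsack-cover inequalities of Carr, Fleischer, Leung and Phillips [7] give gap 2, but there are exponentially many. The best earlier bound in the literature that we know of is due to Bazzi, Fiorini, Huang and Svensson [3], who obtain gap $2+\epsilon$ with $(1/\epsilon)^{O(1)}N^{O(\log N)}$ inequalities. Both they and Pritchard [17] ask whether a constant gap is possible with polynomial size. We prove:

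**Theorem 1.1** *Let $0<\epsilon\le1/2$. There is a relaxation $Q$ of $\mathcal{KMIN}$ of size $N(\log(Nb)/\epsilon)^{O(1)}$ such that*

$$v^Z\le(1+\epsilon)\min\{c^Tx:x\in Q\}\qquad\text{for every }c\ge0.$$

*It can be constructed from $w$, $b$ and $\epsilon$ in deterministic time $N(\log(Nb)/\epsilon)^{O(1)}$.*

Compared with [6], one relaxation now serves all objectives, the dependence on $1/\epsilon$ is polynomial, and $N^2$ becomes $N\log^{O(1)}(Nb)$. The size is $N^{1+o(1)}$ whenever $\log b$ and $1/\epsilon$ are $N^{o(1)}$. The bound of [6] does not involve $b$, so for very long weights our dependence on $N$ is worse than theirs. Even then the size can be kept to $(N/\epsilon)^{O(1)}$, since by Frank and Tardos [10] one can compute in polynomial time data with $O(N^3)$ digits that define the same 0/1 set. The exponent in the theorem is large, and we make no claim of practicality.

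### 1.0.2 Maximum knapsack

In Section 4 we turn to

$$\mathcal{KMAX}:\qquad v^Z=\max\Big\{c^Tx\ :\ \sum_{i=1}^N w_ix_i\le b,\ \ x\in\{0,1\}^N\Big\},$$

with the same assumptions on the data. Van Vyve and Wolsey [19] asked for small formulations with gap $1+\epsilon$. Bienstock [5] gave one of size $N^{O(1/\epsilon)}$, and Faenza and Sanità [9] showed that polynomial size requires additional variables. A simplified form of our construction gives:

**Theorem 1.2** *Let $0<\epsilon\le1/2$. Within the size and time bounds of Theorem 1.1 one can construct a relaxation $Q$ of $\mathcal{KMAX}$ such that $\max\{c^Tx:x\in Q\}\le(1+\epsilon)v^Z$ for every $c\ge0$.*

### 1.0.3 Lower bounds

A full-dimensional relaxation needs more than $N$ inequalities. In Section 5 we observe that the other two parameters of Theorem 1.1 are also needed. Part (b) below is a consequence of a theorem of Pelleriti and Pokutta [15].

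**Proposition 1.3** *(a) Let $b=2^n$ with $1\le n\le N/2$. In any fixed encoding of linear systems, there are weights for which every relaxation of $\mathcal{KMIN}$ with finite gap for all $c\ge0$ takes $\Omega(N\log b)$ bits to write down.*

*(b) For every small enough $\epsilon>0$ there are data with $N,\log b=O(\log(1/\epsilon))$ for which every relaxation of $\mathcal{KMIN}$ with gap $1+\epsilon$ for all $c\ge0$ has size $(1/\epsilon)^{\Omega(1)}$.*

### 1.1 Remarks on the method

We arrange the items in a binary tree by weight. At each node the linear program holds a short sketch of the distribution of the total weight chosen below that node. Adding two sketches causes a small error. If the analysis had to use all the additions, the error per addition would have to be below $1/N$, and the size would be a large power of $N$.

We show instead that, for any given $c$, it suffices to inspect $(\log(Nb)/\epsilon)^{O(1)}$ nodes. At the bottom of this subtree the weights within a node are nearly equal, and the cost can be bounded by counting items (Lemma 3.3). Both the additions and the counting rely on an approximate form of Balas' disjunctive formulation [1], in which the disjunction may be chosen after the linear program has been written.

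Several ingredients are borrowed. Estimating the mass of dyadic intervals from hashed counters is the idea of the Count-Min sketch [8]. Our local consistency constraints are in the style of Sherali and Adams [18]. Following a position at which two computations differ comes from Karchmer and Wigderson [13], and was applied to knapsack in [3]. Counting items separately for each binary digit of the weights appears in [4]. Geometric cost classes are used in [6], and keeping only the best few items of each class is familiar from approximation schemes such as Lawler's [14].

### 1.2 Remarks on counting with sorting networks

The following device is due to Goemans [11]; see [12] for a use in knapsack problems. Let $U$ be a set of items, and take a sorting network on $U$ with $O(|U|\log^2|U|)$ comparators [2] that puts large values first. Give each wire a variable, the inputs being $x_i$, $i\in U$. For a comparator with inputs $\alpha,\beta$, first output $\alpha'$ and second output $\beta'$, impose

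$$\alpha'+\beta'=\alpha+\beta,\qquad \alpha'\ge\alpha,\qquad\alpha'\ge\beta .$$

We say that $p=(p_0,\dots,p_{|U|})\ge0$ *counts $x$ on $U$* if this system has a solution whose $r$-th output equals $\sum_{r'\ge r}p_{r'}$ for $1\le r\le|U|$. A 0/1 vector with $r$ ones in $U$ is counted by the unit vector with $p_r=1$.

**Lemma 1.4** *Suppose $p$ counts $x$ on $U$. Let $d\in\mathbb R^U$, and let $D(r)$ be the sum of the $r$ smallest $d_i$. Then $\sum_{i\in U}d_ix_i\ge\sum_rp_rD(r)$.*

*Proof.* Send the coefficients $d_i$ through the network, letting each comparator put the smaller one on its first output. If the inputs have coefficients $d_\alpha\le d_\beta$, the weighted sum of the wire variables changes by $(d_\alpha-d_\beta)(\alpha'-\alpha)\le0$. At the end the coefficients are in nondecreasing order, so the weighted sum is $\sum_rp_rD(r)$. ■

Write $x(S)=\sum_{i\in S}x_i$ and $t^+=\max\{t,0\}$. As a special case, for every set $A$,

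$$x(U\setminus A)\ \ge\ \sum_rp_r\,(r-|A\cap U|)^+. \tag{1}$$

## 2 Approximate disjunctions

Let $\Omega=\{0,1\}^L$. A *cylinder* is the set $I$ of all strings with a given prefix $\sigma=\sigma_1\dots\sigma_n$. If $n<L$, we may *split* it into the two cylinders $I0$ and $I1$. A *partition* will always be a partition into cylinders, called its *cells*. A partition with $P$ cells arises from $P-1$ splits.

### 2.1 Replacing cylinders by tests

There are exponentially many cylinders. The next lemma simulates all of them with polynomially many sets.

**Lemma 2.1** *Let $0<\delta\le1/2$. There are an indexed family $\mathcal T$ of subsets of $\Omega$, called tests, with $\Omega\in\mathcal T$, and a polyhedral cone $K$ of arrays $(y_T,y_{T,j})_{T\in\mathcal T,\,1\le j\le L}$, with the following properties. Each cylinder $I$ has a probability distribution $\pi_I$ on tests containing $I$, and $\pi_\Omega$ is concentrated on $\Omega$. Let $y_I$ and $y_{I,j}$ denote the averages of $y_T$ and $y_{T,j}$ under $\pi_I$. Then:*

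*(a) For each $z\in\Omega$, the array $y_T=\mathbf 1[z\in T]$, $y_{T,j}=z_jy_T$ belongs to $K$.*

*(b) Every $y\in K$ satisfies $0\le y_T\le y_\Omega$.*

*(c) If $y\in K$ and $I$ has prefix $\sigma_1\dots\sigma_n$, then $\sum_{j\le n}|y_{I,j}-\sigma_jy_I|\le\delta y_\Omega$.*

*(d) Every $y\in K$ satisfies $y_I\le y_{I0}+y_{I1}\le y_I+\delta y_\Omega$.*

*The index set of $\mathcal T$, a linear system projecting to $K$, any given $\pi_I$, and any given array in (a) can be computed in time $(L/\delta)^{O(1)}$.*

*Proof.* Let $\mathbb F$ be the field with $q=521$ elements. Put $J=\lceil\log(2L/\delta)\rceil$ and $\tau=8J$.

*A hash function.* Given a seed $s\in\mathbb F^\tau$, we process a vector of $\mathbb F^L$ as follows. Entries are kept in rows $0,1,2,\dots$, and initially the whole vector is in row 0. In round $t$, the entries of each row are grouped into consecutive pairs, with at most one left unpaired. A pair $(\alpha,\beta)$ is replaced by $\alpha+s_t\beta$, which stays in its row, and by $\beta$, which goes to the end of the next row. An unpaired entry stays. Let $h_s$ list the contents of rows $0,\dots,J$ after round $\tau$. The row lengths and pairings depend on neither the vector nor the seed, and $h_s$ is linear.

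Let $e_{t,r}$ be the number of entries beyond the first in row $r$ after round $t$, with $e_{t,-1}=0$. Then $e_{t+1,r}\le e_{t,r}/2+e_{t,r-1}$, so by induction $e_{t,r}\le L(3/4)^t4^r$. As $(3/4)^8<1/8$, we get $e_{\tau,r}<1$ for $r\le J$. Thus $h_s$ has at most $J+1$ coordinates.

Let $z^{(n)}$ be $z$ with all entries after the $n$-th set to zero, and pad prefixes with zeros in the same way. Besides $\Omega$, the tests are the sets $\{z\in\Omega:h_s(z^{(n)})=\zeta\}$, indexed by the triples $(n,s,\zeta)$ with $1\le n\le L$. If $I$ has prefix $\sigma$ of length $n\ge1$, then $\pi_I$ picks $s$ uniformly and takes $\zeta=h_s(\sigma)$.

*The cone.* A *route* starts at a position $j$ of row 0. In each round, if its current entry belongs to a pair $(\alpha,\beta)$, it either *stays*, moving to $\alpha+s_t\beta$, or *descends*, moving to $\beta$. At an unpaired entry it stays. The following linear functions of $z\in\mathbb F^L$ are called *features*:

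- each coordinate $z_j$;
- each hash value $h_s(z^{(n)})$;
- for each $n$, each $s_1,\dots,s_t$ with $0\le t\le\tau$, and each route of length $t$, the *trace* of the route. This is the list of the entries visited at times $0,\dots,t$, together with their partners, when $z^{(n)}$ is processed.

There are $(L/\delta)^{O(1)}$ features, each with $(L/\delta)^{O(1)}$ values. For every set of at most four features, introduce a nonnegative variable for each joint value that is attained by some $z\in\mathbb F^L$ and gives the value 0 or 1 to the coordinate features in the set. Attainability is decided by Gaussian elimination. We require that summing out one feature gives the variables of the smaller set.

A condition on at most four features now has a well-defined *weight*, the sum of the corresponding variables. Weights obey the rules of a measure as long as at most four features are involved at a time. Let $y_\Omega$ be the total weight. For $T=(n,s,\zeta)$, let $y_T$ be the weight of "$h_s(z^{(n)})=\zeta$", and let $y_{T,j}$ be the weight of this condition together with "$z_j=1$". The resulting arrays form the cone $K$. Parts (a) and (b) and the time bounds are clear.

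*Part (c).* Fix $I$, with prefix $\sigma$ of length $n$, and fix $j\le n$. Let $H_{I,s}$ be the condition $h_s(z^{(n)})=h_s(\sigma)$. It suffices to prove

$$|y_{I,j}-\sigma_jy_I|\ =\ \mathbb E_s\,\mathrm{wt}(H_{I,s}\text{ and }z_j\ne\sigma_j)\ \le\ 2^{-J}y_\Omega . \tag{2}$$

Consider the processing of $z^{(n)}-\sigma$. For a route $\rho$ from $j$, let $E_\rho$ be the condition that $z_j\ne\sigma_j$ and that $\rho$ descends exactly in those rounds in which staying would lead to a zero. By linearity, $E_\rho$ is a condition on the trace of $\rho$. Under $E_\rho$ every visited entry is nonzero, because $(\alpha,\beta)\ne(0,0)$ and $\alpha+s_t\beta=0$ imply $\beta\neq0$. Let $\mathrm{des}(\rho)$ be the number of descents, and put

$$\Phi_t=\mathbb E_s\sum_{\rho\text{ of length }t}q^{\mathrm{des}(\rho)}\,\mathrm{wt}(E_\rho).$$

Fix $s_1,\dots,s_t$ and $\rho$. The condition for the staying extension of $\rho$ has weight at most $\mathrm{wt}(E_\rho)$. The condition for the descending extension is "$E_\rho$ and $\alpha+s_{t+1}\beta=0$". For the $q$ values of $s_{t+1}$ these are mutually exclusive conditions on the trace of $\rho$, so their average weight is at most $\mathrm{wt}(E_\rho)/q$. Hence $\Phi_{t+1}\le2\Phi_t$, and $\Phi_\tau\le2^\tau y_\Omega$.

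For fixed $s$, we may repeatedly replace a route by its extensions. Each step involves one hash value and at most three traces. This gives

$$\mathrm{wt}(H_{I,s}\text{ and }z_j\ne\sigma_j)=\sum_{\rho\text{ of length }\tau}\mathrm{wt}(H_{I,s}\text{ and }E_\rho).$$

If $\mathrm{des}(\rho)\le J$, then $E_\rho$ implies $h_s(z^{(n)}-\sigma)\ne0$, and the term vanishes. The other terms have expected sum at most $q^{-J}\Phi_\tau\le(256/521)^Jy_\Omega$. This proves (2).

*Part (d).* Let $\beta\in\{0,1\}$. When $z_{n+1}=\beta$, the conditions $H_{I,s}$ and $H_{I\beta,s}$ are equivalent (for $n=0$ the former always holds). By (2), $y_{I\beta}$ therefore exceeds $\mathbb E_s\mathrm{wt}(H_{I,s}\text{ and }z_{n+1}=\beta)$ by an amount between 0 and $2^{-J}y_\Omega$. Now sum over $\beta$. ■

Let $K_0$ be the projection of $K$ to the coordinates $y_T$. Its elements are called *sketches*, and $y_\Omega$ is the *mass* of $y$. We write $\varphi(z)=(\mathbf 1[z\in T])_T\in K_0$.

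**Definition 2.2** *Let $C$ be a polyhedral cone of nonnegative vectors. Suppose we are given a coordinate $\mu$, the mass, and linear functions $z_1,\dots,z_L$, the signature. The* lift *of $C$ is the cone of families $(u^T)_{T\in\mathcal T}$ of points of $C$ such that*

$$\big(\mu(u^T),z_j(u^T)\big)_{T,j}\in K,\qquad\text{and}\qquad (u^T_a)_T\in K_0\ \text{ for every coordinate }a.$$

Lifting multiplies the size of a formulation by $(L/\delta)^{O(1)}$. A point $u\in C$ of mass 1 with 0/1 signature $z$ gives the element $u^T=\mathbf 1[z\in T]\,u$ of the lift, for which $u^\Omega=u$.

Conversely, take any element of the lift with $\mu(u^\Omega)\le1$, and let $u^I\in C$ be the average of $u^T$ under $\pi_I$. By Lemma 2.1, $\mu(u^I)\le1$, and

$$\sum_{j\le n}|z_j(u^I)-\sigma_j\,\mu(u^I)|\le\delta\qquad\text{if $I$ has prefix }\sigma_1\dots\sigma_n, \tag{3}$$

$$u^\Omega\ \le\ \sum_{I\in\mathcal P}u^I\ \le\ (1+\delta|\mathcal P|)\,u^\Omega\qquad\text{for every partition $\mathcal P$ of $\Omega$.} \tag{4}$$

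Thus the lift approximately enforces the disjunction over $\mathcal P$, for all $\mathcal P$ with few cells at once.

### 2.2 Adding sketches

Now let $L=m$, and identify $\Omega$ with the integers in $[0,2^m)$, most significant digit first. Cylinders become dyadic intervals. For $t\in\Omega$, let $G_t(y)$ be the sum of $y_I$ over the at most $m$ maximal cylinders contained in $[t,2^m)$. For a function $f$ on $\Omega$, set $f(-1)=0$ and define

$$\langle f,y\rangle=\sum_t\big(f(t)-f(t-1)\big)G_t(y),\qquad\|f\|=\sum_t|f(t)-f(t-1)|.$$

The bilinear form $\langle f,y\rangle$ plays the role of the expectation of $f$. If $f$ is nonnegative and nondecreasing, then $\|f\|=\max f$, and $\langle f,\cdot\rangle$ has nonnegative coefficients.

Fix an integer $0\le B<2^m$. Let $C^+$ be the cone generated by the vectors consisting of a mass 1 and the binary digits of $t$, $t'$ and $t+t'$, where $t+t'\le B$. This is a projection of the cone of flows in an acyclic network with $O(m)$ arcs. The network reads the digits from the least significant one, and remembers the carry and the comparison of the sum with $B$.

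Consider arrays $(u^{T,T',T''})$ of points of $C^+$, with one test for each of the three numbers. We require that fixing any two of the tests leaves an element of the lift of $C^+$, the signature being the digits of the remaining number. Let $\mathrm{Add}$ be the cone of the resulting triples of sketches

$$y_T=\mu(u^{T,\Omega,\Omega}),\qquad y'_T=\mu(u^{\Omega,T,\Omega}),\qquad y''_T=\mu(u^{\Omega,\Omega,T}).$$

It has a formulation of size $(m/\delta)^{O(1)}$. It contains $(\varphi(t),\varphi(t'),\varphi(t+t'))$ whenever $t+t'\le B$: multiply the generator by $\mathbf 1[t\in T,\ t'\in T',\ t+t'\in T'']$.

**Lemma 2.3** *Given $0<\xi\le1/2$, one can choose $\delta\le\xi$ with $1/\delta=(m/\xi)^{O(1)}$ so that the following hold whenever $\|f\|,\|f'\|,\|f''\|\le1$ and the sketches have mass at most 1.*

*(a) $|\langle f,\varphi(t)\rangle-f(t)|\le\xi$ for all $t$.*

*(b) If $f\ge0$ and $y\in K_0$, then $\langle f,y\rangle\ge-\xi$.*

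*(c) If $f(t)+f'(t')+f''(t+t')\ge0$ for all $t+t'\le B$, and $(y,y',y'')\in\mathrm{Add}$, then*

$$\langle f,y\rangle+\langle f',y'\rangle+\langle f'',y''\rangle\ge-\xi.$$

*Proof.* By homogeneity we may assume that the mass is 1. Let $\kappa$ be a small constant multiple of $\xi$, and put $P=1+m/\kappa$ and $\delta=\kappa/P^3$.

(a) We have $\varphi(t)_I=1$ if $t\in I$, and otherwise $\varphi(t)_I\le\delta$ by Lemma 2.1(c). So each $G_{t'}(\varphi(t))$ is within $m\delta$ of $\mathbf 1[t\ge t']$, and (a) follows.

(b) Call $\sum_{t\in I,\,t>\min I}|f(t)-f(t-1)|$ the variation of $f$ in $I$. Starting from $\Omega$, split cells as long as their variation exceeds $\kappa$. At most $1/\kappa$ cells of each length are split, so the final partition $\mathcal P$ has at most $P$ cells.

Given $t$, let $I(t)$ be its cell. At most $m$ further splits make $t$ a left endpoint. The cells from $t$ onward then refine the cylinders that define $G_t$. Lemma 2.1(d) gives

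$$\Big|G_t(y)-\sum_{I\in\mathcal P,\ \min I\ge t}y_I\Big|\ \le\ \delta(P+m)+y_{I(t)}\,\mathbf 1[t>\min I(t)].$$

Multiply by $|f(t)-f(t-1)|$ and sum over $t$. Since $\sum_{I\in\mathcal P}y_I\le1+\delta P\le2$, we obtain

$$\langle f,y\rangle=\sum_{I\in\mathcal P}f(\min I)\,y_I\pm O(\kappa), \tag{5}$$

which proves (b).

(c) Choose such partitions for $f$, $f'$ and $f''$. For cells $I,I',I''$, let $u^{I,I',I''}$ be the average of the array under $\pi_I\times\pi_{I'}\times\pi_{I''}$, and let $\mu_{I,I',I''}$ be its mass. The lift is convex, so (3) and (4) hold in each index after averaging in the other two. Applying (4) twice,

$$y_I\le\sum_{I',I''}\mu_{I,I',I''}\le(1+\delta P)^2y_I,$$

and likewise for $y'$ and $y''$. By (5), the sum in (c) is within $O(\kappa)$ of

$$\sum_{I,I',I''}\big(f(\min I)+f'(\min I')+f''(\min I'')\big)\,\mu_{I,I',I''}.$$

If $I\times I'\times I''$ contains some $(t,t',t+t')$ with $t+t'\le B$, the bracket is at least $-3\kappa$. These triples have total mass $O(1)$. For any other triple, every generator of $C^+$ disagrees with one of the three prefixes. The left side of (3) is linear on $C^+$ and counts such disagreements, so $\mu_{I,I',I''}\le3\delta$. These triples contribute at least $-9\delta P^3=-9\kappa$ in total. ■

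By scaling, the lemma applies to functions of any norm, with the error multiplied by the largest norm.

## 3 Minimum knapsack problem

Let $m$ be the least integer with $2^m>Nb$, and take $B=2^m-1$. The accuracy $\xi$ will be fixed at the end, and $\delta$ is as in Lemma 2.3. We first describe the constraints at one node of the tree and derive a simple fractional bound. We then strengthen that bound by a disjunction.

A *node* is a dyadic interval $V=[\lambda,\lambda+2^\ell)$ of integers in $[0,2^m)$. Its items are $U=\{i:w_i\in V\}$; assume for now that $U\neq\emptyset$. For $0\le j<\ell$, let $\omega_j=2^j$, and let $U_j$ be the set of $i\in U$ for which the digit of $w_i$ with value $2^j$ is 1. Let $\omega_\ell=\lambda$ and $U_\ell=U$. Then

$$w_i=\sum_{j:\ i\in U_j}\omega_j\qquad(i\in U). \tag{6}$$

The cone $C_V$ has the following coordinates:

- a mass $\mu$, and values $0\le x_i\le\mu$ for $i\in U$;
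- vectors $p^j$ ($0\le j\le\ell$), each with sum $\mu$, that count $x$ on $U_j$;
- vectors $\bar p^j$ ($0\le j<\ell$), each with sum $\mu$, that count $x$ on $U\setminus U_j$;
- sketches $y^0,\dots,y^\ell$.

With $y^{-1}=\mu\varphi(0)$, they must satisfy

$$\Big(y^{j-1},\ \sum_rp^j_r\varphi(\omega_jr),\ y^j\Big)\in\mathrm{Add},\qquad0\le j\le\ell, \tag{7}$$

$$\Big(\sum_rp^j_r\varphi(r),\ \sum_r\bar p^j_r\varphi(r),\ \sum_rp^\ell_r\varphi(r)\Big)\in\mathrm{Add},\qquad0\le j<\ell. \tag{8}$$

As $\log N\le m$, this system has size $|U|(m/\xi)^{O(1)}$. By (6), every 0/1 vector $x$ extends to a point of mass 1 in which the $p^j$ are unit vectors and $y^\ell=\varphi(\sum_{i\in U}w_ix_i)$.

**Lemma 3.1** *Let $f:[0,2^m)\to[0,1]$ be nondecreasing. Let $D_0,\dots,D_\ell$ be nonnegative functions such that $f(\sum_j\omega_jr_j)\le\sum_jD_j(r_j)$ for all integers $0\le r_j\le|U_j|$. Then every point of $C_V$ with $\mu\le1$ satisfies*

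$$\langle f,y^\ell\rangle\le\sum_j\sum_rp^j_rD_j(r)+O(m\xi).$$

*Proof.* Let $F_j(t)$ be the minimum of $\sum_{j'\le j}D_{j'}(r_{j'})$ subject to $\sum_{j'\le j}\omega_{j'}r_{j'}\ge t$. Let $g_j(t)$ be the minimum of $D_j(r_j)$ subject to $\omega_jr_j\ge t$. In both cases, replace the value by 1 if it is larger than 1 or the problem is infeasible. These functions are nondecreasing, and

$$F_{-1}(0)=0,\qquad F_j(t+t')\le F_{j-1}(t)+g_j(t'),\qquad g_j(\omega_jr)\le D_j(r),\qquad f\le F_\ell .$$

By (7) and parts (a) and (c) of Lemma 2.3,

$$\langle F_j,y^j\rangle\le\langle F_{j-1},y^{j-1}\rangle+\sum_rp^j_rD_j(r)+O(\xi).$$

Sum over $j$, and apply part (a) to $F_{-1}$ and part (b) to $F_\ell-f$. ■

For $d\in\mathbb R^U_+$, let $\psi_d(t)$ be the smaller of 1 and $\min\{d^T\chi:\chi\in[0,1]^U,\ \sum_iw_i\chi_i\ge t\}$, where $\min\emptyset=\infty$.

**Corollary 3.2** *Every point of $C_V$ with $\mu\le1$ satisfies $\langle\psi_d,y^\ell\rangle\le\sum_{i\in U}d_ix_i+O(m\xi)$.*

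*Proof.* Let $D_j(r)$ be the sum of the $r$ smallest numbers $d_i\omega_j/w_i$, $i\in U_j$. Given $r_0,\dots,r_\ell$, take for each $j$ a fraction $\omega_j/w_i$ of each of the $r_j$ items that define $D_j(r_j)$. By (6) this is a vector $\chi\in[0,1]^U$. Its weight is $\sum_j\omega_jr_j$ and its cost is $\sum_jD_j(r_j)$, so Lemma 3.1 applies. Lemma 1.4 and (6) give $\sum_{j,r}p^j_rD_j(r)\le\sum_id_ix_i$. ■

This bound misses the fact that exceeding $w(A)$ by any amount takes a whole item outside $A$. To capture that, we lift $C_V$. As signature we take the concatenation, for $j=\ell,\ell-1,\dots,0$, of the vectors $\sum_rp^j_r\,\mathrm{bin}(r)$, where $\mathrm{bin}(r)$ lists the $m$ binary digits of $r$. Thus $L=m(\ell+1)$. The lift still has size $|U|(m/\xi)^{O(1)}$.

**Lemma 3.3** *Let $k\ge1$ be an integer and $0<\epsilon\le1$. Put $\Delta=k2^\ell/\epsilon$ and $P=1+km+m^2$. Suppose that $\lambda\ge\Delta$ and $W\ge\lambda+\Delta$. For $A\subseteq U$ let*

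$$g(t)=\min\Big\{k,\ \big\lceil(t-w(A))^+/W\big\rceil\Big\}.$$

*For any element of the lift of $C_V$ with $\mu(u^\Omega)=1$, the coordinates of $u^\Omega$ satisfy*

$$\langle g,y^\ell\rangle\le(1+\epsilon)(1+\xi P)\,x(U\setminus A)+O(kmP\xi).$$

*Proof.* Read strings of length $L$ as vectors $r=(r_\ell,\dots,r_0)$ of integers. Let $a_j=|A\cap U_j|$ and $a=(a_\ell,\dots,a_0)$, so that $w(A)=\sum_j\omega_ja_j$.

Using at most $km$ splits, make each of the cylinders $r_\ell=a_\ell,\ \dots,\ r_\ell=a_\ell+k-1$ a cell, ignoring values that are not below $2^m$. Using at most $m^2$ more, make $\{a\}$ a cell. We obtain a partition $\mathcal P$ with at most $P$ cells. Each cell $I$ is a product $I_\ell\times\dots\times I_0$ of intervals, and is of one of three types:

1. $I_\ell$ lies below $a_\ell$, or $I=\{a\}$. Put $\nu_I=0$.
2. $I_\ell=\{a_\ell\}$, and $a_j\notin I_j$ for some $j<\ell$. Put $\nu_I=1$.
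3. $I_\ell$ lies above $a_\ell$. Put $\nu_I=\min\{k,r_\ell-a_\ell\}$, which is constant on $I$.

Fix a cell $I$. Let $\mu,p^j,\bar p^j$ denote the coordinates of $u^I$, and let $e_I$ be the value of $x(U\setminus A)$ at $u^I$. By (3),

$$\sum_j\sum_{r\notin I_j}p^j_r\le\xi. \tag{9}$$

We first show that every $r\in I$ with $0\le r_j\le|U_j|$ satisfies

$$g\Big(\sum_j\omega_jr_j\Big)\le\nu_I+k\,\theta(r),\qquad\text{where }\ \theta(r)=\frac1\Delta\sum_{j<\ell}2^j(r_j-a_j)^+. \tag{10}$$

This is clear if $\theta(r)\ge1$ or $r=a$. Otherwise

$$\sum_j\omega_jr_j-w(A)\le\lambda(r_\ell-a_\ell)+\Delta .$$

The right side is at most 0 if $r_\ell<a_\ell$, at most $W$ if $r_\ell=a_\ell$, and at most $(r_\ell-a_\ell)W$ if $r_\ell>a_\ell$. So (10) holds.

By (10), Lemma 3.1 applies to $f=g/k$ with

$$D_\ell(r)=\mathbf 1[r\notin I_\ell]+\frac{\nu_I}{k},\qquad D_j(r)=\mathbf 1[r\notin I_j]+\frac{2^j(r-a_j)^+}{\Delta}\quad(j<\ell).$$

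By (1) we have $\sum_rp^j_r(r-a_j)^+\le e_I$ for all $j$. Using (9) and the definition of $\Delta$, we get

$$\langle g,y^\ell(u^I)\rangle\le\nu_I\mu+\epsilon\,e_I+O(km\xi). \tag{11}$$

Next we show that

$$\nu_I\mu\le e_I+O(k\xi). \tag{12}$$

For type 1 this is trivial. For type 3, (1) and (9) give $e_I\ge\sum_rp^\ell_r(r-a_\ell)^+\ge\nu_I(\mu-\xi)$. For type 2, take $j<\ell$ with $a_j\notin I_j$. All integers $t,t'$ satisfy

$$\mathbf 1[t+t'\ge a_\ell]\le\mathbf 1[t\ge a_j]+\mathbf 1[t'>a_\ell-a_j].$$

Hence (9), (8) and Lemma 2.3 give

$$\mu-\xi\ \le\ \sum_{r\ge a_\ell}p^\ell_r\ \le\ \sum_{r\ge a_j}p^j_r+\sum_{r>a_\ell-a_j}\bar p^j_r+O(\xi).$$

By (9), the term $p^j_{a_j}$ is at most $\xi$. By (1), applied to the disjoint sets $U_j$ and $U\setminus U_j$, the other terms of the two sums on the right add up to at most $e_I$. This proves (12).

Finally, $\langle g,\cdot\rangle$ has nonnegative coefficients. So the first inequality of (4), together with (11) and (12), yields

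$$\langle g,y^\ell(u^\Omega)\rangle\le\sum_{I\in\mathcal P}\langle g,y^\ell(u^I)\rangle\le(1+\epsilon)\sum_{I\in\mathcal P}e_I+O(kmP\xi).$$

The second inequality of (4) gives $\sum_Ie_I\le(1+\xi P)\,x(U\setminus A)$. ■

### 3.1 Proof of Theorem 1.1

The nodes form a binary tree with root $R=[0,2^m)$, the children of $V$ being its halves $V0$ and $V1$. Let $Q$ be the set of $x\in[0,1]^N$ for which the following system is feasible.

(i) For each node $V$ with items there is an element of the lift of $C_V$ such that $u^\Omega$ has mass 1 and agrees with $x$ on the items of $V$. We write $y_V=y^\ell(u^\Omega)$. For a node without items, $y_V$ denotes the constant $\varphi(0)$.

(ii) For each node $V$ with items and $\ell\ge1$, $(y_{V0},y_{V1},y_V)\in\mathrm{Add}$.

(iii) $G_b(y_R)\ge1$.

A feasible 0/1 vector satisfies this system with $y_V=\varphi(\sum_{i:\,w_i\in V}w_ix_i)$, so $Q$ is a relaxation. Each item belongs to $m+1$ nodes. The size and the construction time are therefore $N(m/\xi)^{O(1)}$. It remains to bound the gap for a suitable $\xi$ with $1/\xi=(m/\epsilon)^{O(1)}$.

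We may assume that $1/\epsilon$ is an integer with $1/\epsilon\ge10$, and it suffices to obtain gap $1+12\epsilon$. Put $k=1/\epsilon^2$, let $P$ be as in Lemma 3.3, and assume $\xi P\le\epsilon$. Fix $x\in Q$ and $c\ge0$. If $v^Z=0$ there is nothing to prove, so scale $c$ to make $v^Z=1$. The definitions that follow are used in the analysis only.

Call item $i$ *small* if $c_i<\epsilon^2$, and in that case put $\bar c_i=c_i$. For any other item, let $\bar c_i$ be the largest number $\epsilon^2(1+\epsilon)^n$, with $n\ge0$ an integer, that is at most $\min\{c_i,1\}$. The items that are not small fall into $O(\epsilon^{-2})$ *classes* of equal $\bar c_i$. The *leaders* of a class are its $k$ heaviest items, or all its items if there are fewer. If a class has more than $k$ items, a *spare* of that class is a copy of its lightest leader.

In the *extended problem* the costs are $\bar c$, spares are available in unlimited supply, and items and spares of cost at most $\epsilon$ may be used fractionally. Let $f_V(t)$ be the smaller of 1 and the least cost, in the extended problem, of reaching weight at least $t$ with the items of $V$ and arbitrary spares. This function is nondecreasing, and

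$$f_V(t+t')\le f_{V0}(t)+f_{V1}(t'). \tag{13}$$

**Lemma 3.4** $f_R(b)\ge1-2\epsilon$.

*Proof.* Suppose an extended solution has cost less than $1-2\epsilon$. In each class it uses a total amount less than $k$, spares included. So we can replace the spares by unused amounts of the leaders of their class. This keeps the cost, does not decrease the weight, and preserves integrality in classes of cost above $\epsilon$.

Now reoptimize over the items of cost at most $\epsilon$. This is a continuous knapsack problem, so we may assume that at most one item is fractional. Rounding it up gives a feasible 0/1 vector of $\bar c$-cost less than $1-\epsilon$. Its cost under $\min\{c_i,1\}$ is less than $(1+\epsilon)(1-\epsilon)<1$. Hence it uses no item with $c_i\ge1$, and its $c$-cost is less than 1, a contradiction. ■

Let $\Lambda$ consist of 0 and the weights of all leaders, so that $|\Lambda|=O(\epsilon^{-4})$. Call a node $V=[\lambda,\lambda+2^\ell)$ *terminal* if it has no items, or $\ell=0$, or its distance from $\Lambda$ is at least $\Delta=2^\ell/\epsilon^3$.

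For each $\ell$, a point of $\Lambda$ is within distance $\Delta$ of only $O(\epsilon^{-3})$ nodes of length $2^\ell$. So if we descend from the root and stop at terminal nodes, we obtain a subtree with

$$M=O(m\,\epsilon^{-7}) \tag{14}$$

nodes. Its leaves partition the items.

**Lemma 3.5** *If $V$ is terminal, with item set $U$, then*

$$\langle f_V,y_V\rangle\le(1+5\epsilon)\sum_{i\in U}\bar c_ix_i+O(kmP\xi).$$

*Proof.* If $U=\emptyset$, use $f_V(0)=0$ and Lemma 2.3(a). If $\ell=0$, all items of $V$ have weight $\lambda$. We then apply Lemmas 3.1 and 1.4, with $D_0(r)$ the sum of the $r$ smallest $\bar c_i$, $i\in U$.

In the remaining case $\lambda\ge\Delta$, because $0\in\Lambda$, and $U$ contains no leader. Let $A$ be the set of small items in $U$. If $A=U$, then $f_V\le\psi_{\bar c}$, and we conclude by Lemma 2.3(b) and Corollary 3.2.

Otherwise let $\gamma=\min\{\bar c_i:i\in U\setminus A\}$. An item attaining this minimum is not a leader, so its class has a spare, of some weight $W\ge\lambda$. As $W\in\Lambda$, it exceeds every point of $V$ by at least $\Delta$.

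Suppose $\gamma\le\epsilon$. Any fractional amount of an item of $U\setminus A$ can then be replaced by the same amount of this spare, with no loss of weight and no extra cost. Again $f_V\le\psi_{\bar c}$, and we conclude as before.

Suppose $\gamma>\epsilon$. Put $d_i=\bar c_i$ on $A$ and $d_i=2\epsilon^2$ on $U\setminus A$, and let $g$ be as in Lemma 3.3. We claim that

$$f_V\le\psi_d+\gamma g. \tag{15}$$

All weights in $V$ lie between $\lambda$ and $2\lambda$, so the items of $A$ have the smallest ratios $d_i/w_i$. For $t\le w(A)$, the problem defining $\psi_d(t)$ therefore has an optimal solution supported on $A$, which gives $f_V(t)\le\psi_d(t)$. For $t>w(A)$, add $\lceil(t-w(A))/W\rceil$ spares to a solution for $w(A)$. This gives (15) unless more than $k$ spares are needed, and then $\gamma g(t)=\gamma k\ge1\ge f_V(t)$.

The functions in (15) have norm at most $k$. Lemma 2.3(b), Corollary 3.2 and Lemma 3.3 now give

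$$\langle f_V,y_V\rangle\le\sum_{i\in A}\bar c_ix_i+\big(2\epsilon^2+(1+\epsilon)^2\gamma\big)\,x(U\setminus A)+O(kmP\xi).$$

Since $\gamma>\epsilon$, the coefficient of $x(U\setminus A)$ is at most $(1+5\epsilon)\gamma$. As $\gamma\le\bar c_i$ on $U\setminus A$, the lemma follows. ■

We can now finish the proof. Apply Lemma 2.3(b) to the nonnegative function $f_R(t)-f_R(b)\mathbf 1[t\ge b]$. By (iii) and Lemma 3.4,

$$1-2\epsilon\le\langle f_R,y_R\rangle+O(\xi).$$

At each inner node of the subtree, (ii), (13) and Lemma 2.3(c) give

$$\langle f_V,y_V\rangle\le\langle f_{V0},y_{V0}\rangle+\langle f_{V1},y_{V1}\rangle+O(\xi).$$

Add these inequalities and use Lemma 3.5 at the leaves. Since $\bar c\le c$,

$$1-2\epsilon\le(1+5\epsilon)\,c^Tx+O(MkmP\xi).$$

By (14), there is a choice of $\xi$ that depends only on $m$ and $\epsilon$, has $1/\xi=(m/\epsilon)^{O(1)}$ and $\xi P\le\epsilon$, and makes the last term at most $\epsilon$. Then $c^Tx\ge(1-3\epsilon)/(1+5\epsilon)\ge1/(1+12\epsilon)$. As $m=O(\log(Nb))$, Theorem 1.1 is proved. ■

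## 4 Maximum knapsack

Here we prove Theorem 1.2. We keep $m$ and the tree, but define $\mathrm{Add}$ with $B=b$. In $C_V$ we delete the vectors $\bar p^j$ and the constraints (8), and we set $p^j_r=0$ whenever $\omega_jr>b$. For each node with items we require a point of this cone that has mass 1 and agrees with $x$, and we call its last sketch $y_V$. The cone is not lifted. We keep (ii), with $y_V=\varphi(0)$ for nodes without items, and drop (iii).

All partial sums of a feasible solution are at most $b$. So this system defines a relaxation $Q$, of size $N(m/\xi)^{O(1)}$. Lemma 3.1 has the following counterpart.

**Lemma 4.1** *Let $f:[0,2^m)\to[0,2]$ be nondecreasing. Let $D_0,\dots,D_\ell$ be nonnegative, with $\sum_jD_j(r_j)\le f(\sum_j\omega_jr_j)$ for all integers $0\le r_j\le|U_j|$ such that $\sum_j\omega_jr_j\le b$. Then*

$$\langle f,y_V\rangle\ge\sum_j\sum_rp^j_rD_j(r)-O(m\xi).$$

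*Proof.* Let $F_j(t)$ be the maximum of $\sum_{j'\le j}D_{j'}(r_{j'})$ subject to $\sum_{j'\le j}\omega_{j'}r_{j'}\le\min\{t,b\}$. Let $g_j(t)$ be the maximum of $D_j(r_j)$ subject to $\omega_jr_j\le\min\{t,b\}$. These functions are nondecreasing and take values in $[0,2]$, with $F_{-1}=0$ and $F_\ell\le f$. Moreover $F_j(t+t')\ge F_{j-1}(t)+g_j(t')$ for $t+t'\le b$, and $g_j(\omega_jr)\ge D_j(r)$ whenever $p^j_r>0$. Apply Lemma 2.3 along (7), as in Lemma 3.1. ■

Fix $x\in Q$ and a nonzero $c\ge0$, scaled so that $v^Z=1$. Then all $c_i\le1$. Assume that $1/\epsilon$ is an integer, and put $k=1+1/\epsilon$.

An item is now *small* if $c_i<\epsilon$, and then $\bar c_i=c_i$. The other profits are rounded up to the nearest number $\bar c_i=\epsilon(1+\epsilon)^n$, which gives $O(\epsilon^{-2})$ classes. The *leaders* of a class are its $k$ lightest items, or all its items if there are fewer. A class with more than $k$ items has unlimited *spares*, which are copies of its heaviest leader. Only small items may be used fractionally. Let $f_V(t)$ be the largest $\bar c$-profit obtainable from the items of $V$ and spares with weight at most $\min\{t,b\}$.

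Any $k$ items and spares of one class weigh at least as much as its $k$ leaders. These have profit at least $k\epsilon>1$, so they do not fit. An extended solution therefore uses fewer than $k$ objects from each class, and its spares can be replaced by unused leaders. After reoptimizing over the small items, we drop the at most one fractional item. This shows that

$$f_V\le f_R(b)\le1+2\epsilon\le2. \tag{16}$$

Call $V$ *terminal* if it has no items, or $\ell=0$, or it contains no leader's weight. We claim that then

$$\langle f_V,y_V\rangle\ge\sum_{i\in U}\bar c_ix_i-O(m\xi). \tag{17}$$

This is clear if $U=\emptyset$. Otherwise it follows from Lemma 4.1 and from Lemma 1.4 with the signs reversed, for the following choices of the $D_j$.

- If $\ell=0$, let $D_0(r)$ be the sum of the $r$ largest $\bar c_i$, $i\in U$.
- If all items of $V$ are small, let $D_j(r)$ be the sum of the $r$ largest numbers $\bar c_i\omega_j/w_i$, $i\in U_j$. The hypothesis of Lemma 4.1 is checked as in Corollary 3.2.
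- Otherwise let $\gamma=\max_{i\in U}\bar c_i$. An item attaining it is neither small nor a leader, so its class has a spare. The weight of this spare is at most that of the item and is not in $V$, so it is less than $\lambda$. Take $D_\ell(r)=\gamma r$, and $D_j=0$ for $j<\ell$.

Descending from the root to terminal nodes gives a subtree with $O(m\epsilon^{-3})$ nodes. At its inner nodes we apply Lemma 2.3(c), using $f_V(t+t')\ge f_{V0}(t)+f_{V1}(t')$ for $t+t'\le b$. With (17), (16) and Lemma 2.3(b), this yields

$$c^Tx\le\langle f_R,y_R\rangle+O(m^2\epsilon^{-3}\xi)\le1+2\epsilon+O(m^2\epsilon^{-3}\xi).$$

If $\xi$ is a small constant multiple of $\epsilon^4/m^2$, the gap is at most $1+3\epsilon$. Rescaling $\epsilon$ proves Theorem 1.2. ■

## 5 Lower bounds

*Proof of Proposition 1.3.* (a) A relaxation with finite gap contains no infeasible 0/1 vector: give cost 0 to the support of that vector and cost 1 to all other items. So the relaxation determines the knapsack set.

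Let the first $n$ weights be $1,2,\dots,2^{n-1}$, and choose the others freely in $\{1,\dots,b\}$. For $i>n$, the lightest subset of the first $n$ items that is feasible together with item $i$ has weight exactly $b-w_i$. Hence the $b^{N-n}\ge b^{N/2}$ choices give distinct knapsack sets, and need distinct linear systems.

(b) By [15, Main Theorem 4], there are constants $\kappa>0$ and $D$ with the following property. For every large $n$ there is a graph on $n$ vertices, of maximum degree at most $D$, such that every linear formulation approximating its maximum-weight stable set problem within a factor 2, for all 0/1 weights, has at least $e^{\kappa n}$ inequalities.

We use the base-four encoding of [16], in the form given in [15]. Number the edges and the one-element vertex sets as $S_0,S_1,\dots$. Create an item of weight $4^j$ for each $S_j$, and an item of weight $\sum_{j:\,i\in S_j}4^j$ for each vertex $i$. Let $b=\sum_j4^j$. Then $N$ and $\log b$ are $O(n)$. No carries can occur, so the 0/1 solutions of $w^Tx=b$ correspond exactly to the stable sets.

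Let $d\ne0$ be a 0/1 weighting of the vertices, extended by zeros to the other items, and let $\alpha\ge1$ be the largest weight of a stable set. For $c=2nw-d\ge0$ we have $v^Z=2nb-\alpha$. Suppose that $Q$ has gap $1+\epsilon$, where $\epsilon\le1/(2nb)$. Every $x\in Q$ then satisfies $c^Tx\ge v^Z-1$. If also $w^Tx=b$, this says that $d^Tx\le\alpha+1\le2\alpha$.

So $Q\cap\{x:w^Tx=b\}$ is a formulation within a factor 2, and $Q$ has size at least $e^{\kappa n}$. Since $b=2^{O(n)}$, we can take $n=\Theta(\log(1/\epsilon))$. ■
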